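# Mistake Bounds for Matrix Recovery from Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown $m\times n$ matrix is accessed only by multiplying it, or its transpose, with vectors. We show that online mistake bounds control the number of products needed. If a deterministic online learner makes at most $K$ mistakes per row and column, on average, on every submatrix, then $\tilde O(K)$ random non-adaptive products over $\mathbb F_2$, or over any large field, recover the matrix with high probability. In particular, a binary matrix of *margin complexity* at most $1/\gamma$ is recovered in polynomial time from $O(\gamma^{-2}\log^5(m+n))$ products with $0/1$ vectors, whatever its rank or density.

We then consider an arbitrary real matrix $A$ and a finite family whose submatrices carry at most $\rho$ bits per row and column. From $\tilde O((\rho+1)\epsilon^{-6})$ Gaussian products we find a member whose Frobenius distance to $A$ is at most $1+\epsilon$ times the optimum plus $\eta\|A\|_F$, where $\eta$ enters the bound only logarithmically. This second decoder is not efficient. For hereditary binary families, constant $\epsilon$ and polynomially small $\eta$, both results are optimal up to polylogarithmic factors, even among adaptive algorithms.

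## 1 Introduction

We consider the following way of learning an $m\times n$ matrix $U$. We submit vectors $x$ and $y$, an *oracle* returns $Ux$ and $U^\top y$, and we must output $U$ or a good approximation to it. The cost is the number of products. An algorithm is *non-adaptive* if it fixes all of its vectors in advance. Each answer contains one number for every row or for every column. We may therefore hope that a matrix with few degrees of freedom per row and column requires correspondingly few products. Throughout, $N=m+n$.

Our starting point is the theorem of Herbster, Pasteris and Pontil [1] that a binary matrix of margin complexity $1/\gamma$ can be predicted online with $\tilde O(N/\gamma^2)$ mistakes. They read the rows as tasks and the columns as objects. When $m\ge n$, each task then pays about what the Kernel Perceptron would pay with the best kernel, although that kernel is unknown. We ask whether the same budget buys the entire matrix with no interaction: all tasks answer the same $\tilde O(1/\gamma^2)$ linear questions about their labels, and all objects do likewise. We show that it does, and that the phenomenon is general.

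- Any deterministic mistake bound of $K$ per row and column, valid on all submatrices, gives exact recovery from $\tilde O(K)$ non-adaptive products (Theorem 3.1). For large-margin matrices the decoder runs in polynomial time (Corollary 3.2).
- For any finite family with $\rho$ bits per row and column on all submatrices, $\tilde O((\rho+1)\epsilon^{-6})$ Gaussian products give a $(1+\epsilon)$-approximation to an arbitrary matrix, up to a small additive term (Theorem 4.1). Here computation is unrestricted.
- For hereditary binary families, the two query complexities and the optimal number of mistakes per row and column agree up to polylogarithmic factors, at constant accuracy (Corollary 5.4).

Recovery from products has mostly been studied one structure at a time: low rank [2], hierarchical and other classical forms [3], and fixed sparsity patterns [4]. Musco and Ramesh [5] showed that the complexity of a sparsity pattern is governed by its degeneracy. Our parameter plays the same role for general hereditary families.

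The closest general result is due to Amsel et al. [6]. They obtain a constant-factor approximation from any finite family $\mathcal F$ with $\tilde O(\sqrt{\log|\mathcal F|})$ adaptive products, and they show that this is essentially the best bound in terms of $|\mathcal F|$ alone. For large-margin matrices, matrices of low sign-rank and kernel matrices on unknown points, their bound is at least of order $\sqrt N$. Ours is polylogarithmic in $N$ when the margin, sign-rank or dimension is fixed. Montealegre et al. [7] reconstruct graphs in hereditary classes from one short message per vertex, by exhaustive search. Their messages are fingerprints over a field, and they are not restricted to a few shared queries.

Sharing the queries is the main difficulty. Over $\mathbb F_2$, if $c$ and $c'$ are orthogonal to all left and right queries respectively, then the large-margin matrix $cc'^\top$ gives the same answers as the zero matrix. Thus a union bound over the family fails, and finding a consistent member is not enough. Simulating the online learner directly also falls short, since it spends products on each mistake separately.

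To obtain exact recovery, we grow a known random submatrix by doubling. The learner guesses the new entries, and syndromes correct its guesses. The analysis combines the leave-one-out argument of [8] with repeated halving, as used for row sampling in [9]. It also uses a layering in the spirit of [10] and peeling by degeneracy, as in [5]. For approximation we use the CUR decomposition [11], the device of guessing a sketch [12], and greedy refinement as in [13].

The paper is organized as follows. Section 2 fixes notation. Section 3 presents the exact recovery algorithm, and Section 4 treats arbitrary real matrices. Section 5 gives the lower bounds. Auxiliary lemmas and the remaining proofs are in the appendix.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\ell=\lceil\log_2N\rceil+1$. A *line* is a row or a column. The submatrix of $B$ on rows $I$ and columns $J$ is $B[I,J]$, and $B_i$ is the $i$-th row. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The notation $\tilde O$ hides powers of the logarithms of $N$ and of the inverse accuracy and confidence parameters.

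The *margin complexity* [14] of $U\in\{-1,1\}^{m\times n}$ is
$$\mathrm{mc}(U)=\min\Big\{\max_i|P_i|\,\max_j|Q_j|\ :\ U_{ij}\langle P_i,Q_j\rangle\ge1\text{ for all }i,j\Big\}.$$
A single real vector of unbounded precision can read off a whole binary matrix. For exact recovery we therefore identify $-1,1$ with $0,1\in\mathbb F_2$ and use products over $\mathbb F_2$. These are determined by ordinary products with $0/1$ vectors.

A *learner* is a deterministic online algorithm that is given an integer $v\le N$ in advance. On each trial it receives a position $(i,j)$, predicts the entry, and is shown its value.

**Definition 2.1.** *A learner has rate $K\in\mathbb N$ on $U$ if, for every $v$, it makes at most $Kv$ mistakes on every sequence of distinct positions of $U$ that together meet at most $v$ lines.*

Theorem 3.1 of [1] gives an algorithm that makes at most $3.55(m+n)\ln(m+n)/\gamma^2$ mistakes whenever $\mathrm{mc}(U)\le1/\gamma$. We may number the rows and columns in order of appearance and run it on a $v\times v$ matrix. This gives a learner of rate $O(\ell/\gamma^2)$.

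For a family $\mathcal F$ of $m\times n$ matrices, let $\mathcal F[I,J]=\{B[I,J]:B\in\mathcal F\}$.

**Definition 2.2.** *The entropy density of a finite nonempty family $\mathcal F$ is*
$$\rho(\mathcal F)=\max_{I,J\ne\emptyset}\frac{\log_2|\mathcal F[I,J]|}{|I|+|J|}.$$

Subtracting a fixed matrix from all members does not change $\rho$.

Finally, we use standard syndrome decoding [15]. For every $d$ there are *check vectors* in $\mathbb F^N$ whose inner products with a vector $z$ determine $z$, in polynomially many operations, provided $z$ has at most $d$ nonzero entries. Reed–Solomon codes give $2d$ such vectors when $|\mathbb F|>N$, and BCH codes give $d\ell$ when $\mathbb F=\mathbb F_2$.

## 3 Algorithm and Analysis

Lemma A.1 turns a learner of rate $K$ into a *balanced learner*. On any sequence of distinct positions, the balanced learner makes at most
$$2K\ell\,(|I|+|J|)\tag{1}$$
mistakes inside $I\times J$, simultaneously for all $I$ and $J$. Algorithm 1 uses it as a subroutine.

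---

**Algorithm 1** Recovering a matrix from products.

**Parameters:** A learner and its rate $K$. Set $L=40\ell$, $p=1/(2L)$ and $d=32KL\ell$.

**Sampling:** Let $T^0=[m]$. For $0\le a<2\ell$, draw independent subsets $T^a_1,\dots,T^a_L$ of $T^a$, each keeping every element independently with probability $p$. Let $T^{a+1}$ be their union. Independently construct $S^b$ and $S^b_1,\dots,S^b_L$ from $S^0=[n]$ in the same way. Fail if $T^{2\ell}$ or $S^{2\ell}$ is nonempty.

**Queries:** For each $b<2\ell$, multiply $U$ by the check vectors for sparsity $d$ and by $5\ell$ uniformly random $0/1$ *test vectors*, with all coordinates outside $S^b$ set to zero. Do the same for $U^\top$ and each $T^a$.

**For** $a=2\ell-1,\dots,0$ and, for each $a$, **for** $b=2\ell-1,\dots,0$:

- Set $I=T^a\setminus T^{a+1}$ and $J=S^b\setminus S^{b+1}$. The entries of $T^a\times S^b$ outside $I\times J$ are already known.
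- *Guess.* For $(i,j)\in I\times J$ and $u\in[L]$, run a fresh balanced learner over $(T^a_u\cup\{i\})\times(S^b_u\cup\{j\})$ in lexicographic order until it predicts at $(i,j)$. Guess the most frequent of these $L$ predictions.
- *Repair.* While $I$ and $J$ are both nonempty, do the following. For each remaining line of $U[T^a,S^b]$, subtract the check values of its current guess from the measured ones, and try to decode a $d$-sparse correction. Find a line whose corrected version agrees with its test values, adopt that version, and remove the line from $I$ or $J$. Fail if there is no such line.

---

**Theorem 3.1.** *Let $U\in\mathbb F^{m\times n}$, and suppose that the learner has rate $K\le N$ on $U$. Then Algorithm 1 outputs $U$ with probability at least $1-1/N$. Its products are non-adaptive, and their number is*
$$O(K\log^3N)\ \text{ if }|\mathbb F|>N,\qquad O(K\log^4N)\ \text{ if }\mathbb F=\mathbb F_2.$$
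*It uses $\mathrm{poly}(N)$ field operations and trials of the learner.*

*Proof.* The counts follow from the description of the algorithm. Each element of $T^a$ survives to $T^{a+1}$ with probability at most $Lp=1/2$, and the same holds for columns. Hence the sampling fails with probability at most $N2^{-2\ell}\le1/(4N)$.

Fix a stage $(a,b)$ and condition on $T^a$ and $S^b$. Let $T\subseteq T^a$ and $S\subseteq S^b$ be independent samples of rate $p$. Let $\mathrm{Err}(T,S)$ be the set of mistakes that the balanced learner makes on $U[T,S]$ in lexicographic order. For $(i,j)\in T^a\times S^b$, define
$$q_{ij}=\Pr\big[(i,j)\in\mathrm{Err}(T\cup\{i\},S\cup\{j\})\big].$$
The pair $(T\cup\{i\},S\cup\{j\})$ has the law of $(T,S)$ conditioned on $i\in T$ and $j\in S$. Therefore $p^2q_{ij}=\Pr[(i,j)\in\mathrm{Err}(T,S)]$. By (1), for all $I\subseteq T^a$ and $J\subseteq S^b$,
$$p^2\sum_{(i,j)\in I\times J}q_{ij}\le2K\ell\ \mathbb E\big(|I\cap T|+|J\cap S|\big)=2K\ell p\,(|I|+|J|).$$
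It follows that the set $\mathcal Z=\{(i,j):q_{ij}>1/4\}$ satisfies
$$|\mathcal Z\cap(I\times J)|\le\frac{8K\ell}{p}(|I|+|J|)=\frac d2(|I|+|J|).\tag{2}$$

Consider the $L$ predictions at a position outside $\mathcal Z$, computed from the true entries. They are independent, and each is wrong with probability at most $1/4$. By Hoeffding's inequality, at least half of them are wrong with probability at most $e^{-L/8}\le2^{-5\ell}$. There are at most $4\ell^2N^2\le2^{4\ell}/4$ pairs of a stage and a position. So, except with probability $1/(8N)$, these votes are correct outside $\mathcal Z$ at every stage.

Assume that the sampling and the votes succeed. Consider an idealized run, in which a corrected line passes its test exactly when it is correct. We show by induction that every stage recovers its block. The guesses of a stage use only entries recovered earlier, so they are wrong only on $\mathcal Z$. Adopted lines are correct, so all remaining errors lie in $\mathcal Z\cap(I\times J)$ for the current $I$ and $J$. Each error lies on two lines, and (2) shows that some remaining line has at most $d$ errors. That line is decoded correctly. The repair thus continues until $I$ or $J$ is empty, at which point the block is correct.

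The idealized run does not depend on the test vectors, and it performs at most $4\ell^2N^2$ tests. A fixed nonzero vector is orthogonal to a random $0/1$ vector with probability at most $1/2$. A wrong line therefore passes the real test with probability at most $2^{-5\ell}$, and the two runs differ with probability at most $1/(8N)$. The three failure probabilities sum to less than $1/N$. $\square$

**Corollary 3.2.** *Given $0<\gamma\le1$, any $U\in\{-1,1\}^{m\times n}$ with $\mathrm{mc}(U)\le1/\gamma$ can be recovered in polynomial time, with probability at least $1-1/N$, from $O(\gamma^{-2}\log^5N)$ non-adaptive products over $\mathbb F_2$.*

*Proof.* Apply Theorem 3.1 to the learner of [1]. If its rate exceeds $N$, query the standard basis instead.

Finite precision is enough for this learner. Its weight matrix is determined by the list of past mistakes, so rounding errors do not accumulate. Suppose that its score, scaled to have threshold one, is computed to within $\gamma/16$. The scaled progress $(3-e)\gamma^2$ in [1, Lemma A.4] then falls by at most $(e^\gamma-1)\gamma/16<(3-e)\gamma^2/2$. The mistake bound at most doubles. $\square$

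As an example, let $U_{ij}$ record whether the $i$-th and $j$-th members of two unknown lists of axis-parallel boxes in $\mathbb R^r$ intersect. Two boxes are disjoint exactly when one of $2r$ comparisons holds. Splitting each comparison by the first differing bit of the ranks writes it as a sum of $\ell$ matrices, each a disjoint union of all-one blocks. Hence $\mathrm{mc}(U)\le1+4r\ell$. Such a matrix may be dense and of full rank, yet it is recovered in polynomial time from $\tilde O(r^2)$ products.

Since the measurements are linear, they can be maintained under insertions and deletions. Corollary 3.2 thus also recovers a graph of margin complexity $1/\gamma$, in polynomial time, from one pass over a dynamic edge stream while storing $\tilde O(N/\gamma^2)$ bits.

## 4 Comparison to the Best Matrix in a Family

In this section the matrix is real and need not have any structure. A *Gaussian product* is a product of the matrix, or its transpose, with an independent standard Gaussian vector. These are the measurements used for randomized low-rank approximation [2]. We show that they serve for every finite family.

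**Theorem 4.1.** *Let $\mathcal F\subset\mathbb R^{m\times n}$ be finite with $\rho(\mathcal F)\le\rho$, and let $\epsilon,\eta\in(0,1]$. There is a decoder with the following property. For every $A\in\mathbb R^{m\times n}$, given*
$$(\rho+1)\,\epsilon^{-6}\,\mathrm{polylog}\big(N/(\epsilon\eta)\big)$$
*non-adaptive Gaussian products, it returns $\hat B\in\mathcal F$ such that, with probability at least $1-1/N$,*
$$\|A-\hat B\|_F\le(1+\epsilon)\min_{B\in\mathcal F}\|A-B\|_F+\eta\|A\|_F.\tag{3}$$
*No bound is claimed on its running time.*

The main step either finds a direction that correlates with the current residual or certifies that no member of the family does. Below, $\kappa=O(\ell^2)$ is the quantity in Lemma A.4, and we take $\kappa\ge1$.

**Proposition 4.2.** *Let $\mathcal G$ be a known finite family with $\rho(\mathcal G)\le\rho$, let $E\in\mathbb R^{m\times n}$, and let $\delta,\zeta\in(0,1)$. From $\tilde O((\rho+1)\delta^{-4})$ Gaussian products with $E$ one can compute a matrix $H$ with $\|H\|_F\le1$, and numbers $\hat c$ and $\hat e$, such that with probability at least $1-\zeta$:*

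1. *$\frac12\|E\|_F\le\hat e\le2\|E\|_F$;*
2. *$|\hat c-\langle E,H\rangle|\le\delta\|E\|_F$;*
3. *$|\langle E,D\rangle|\le\kappa\,(\hat c+13\delta\|E\|_F)\,\|D\|_F$ for every $D\in\mathcal G$.*

*Proof.* Put $\bar\rho=\rho+\ell$. A *dictionary* of width $s$ consists of finite lists $\mathcal X_i,\mathcal Y_j\subset\mathbb R^s$, one for each row and each column. A matrix $X\in\mathbb R^{m\times s}$ is *feasible* for it if $\|X\|\le1$ and $X_i\in\mathcal X_i$ for all $i$. Feasibility of $Y\in\mathbb R^{n\times s}$ is defined in the same way.

Lemma A.4 provides at most $\ell$ widths. For each width $s$ it provides $2^{O(s\ell\bar\rho)}$ dictionaries, with lists of size $2^{O(\bar\rho)}$, such that
$$|\langle E,D\rangle|\le\kappa\mu\|D\|_F\quad\text{for all }D\in\mathcal G,\qquad\text{where }\mu=\max\frac{\langle E,XY^\top\rangle}{\sqrt s}.\tag{4}$$
The maximum ranges over the widths, the dictionaries and the feasible pairs.

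For sufficiently large constants $c_1$ and $c_2$, set
$$k=\lceil c_1\delta^{-2}(\bar\rho+\ln(1/\zeta))\rceil,\qquad k'=\lceil c_2\delta^{-2}k\,(\ell+\ln(1/\delta))\rceil.$$
We obtain $E\Omega_1$, $E^\top\Omega_2$ and $E\Omega_3$. Here $\Omega_1$ and $\Omega_2$ have $k$ columns of independent $N(0,1/k)$ entries, and $\Omega_3$ has $k'$ columns of independent $N(0,1/k')$ entries.

Let $\mathcal W_s$ be a $\delta\sqrt s$-net, of size at most $(5/\delta)^{sk}$, of the Frobenius ball of radius $2\sqrt s$ in $\mathbb R^{s\times k}$. For each dictionary of width $s$ and each $W,W'\in\mathcal W_s$, let $X(W)$ be a feasible maximizer of $\langle E\Omega_1,XW\rangle$. Let $Y(W')$ be a feasible maximizer of $\langle E^\top\Omega_2,YW'\rangle$. Let $\mathcal H_s$ be the set of all resulting matrices $X(W)Y(W')^\top/\sqrt s$. Its members have spectral norm at most $1/\sqrt s$ and Frobenius norm at most one. Moreover,
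$$\ln|\mathcal H_s|=O\big(sk\,(\ell+\ln(1/\delta))\big).\tag{5}$$
We return the $H\in\bigcup_s\mathcal H_s$ that maximizes $\langle E\Omega_3,H\Omega_3\rangle$. We let $\hat c$ be this maximum, and we set $\hat e=\|E\Omega_3\|_F$.

The case $E=0$ is trivial, so by scaling assume that $\|E\|_F=1$. Fix a width $s$, a dictionary and a pair $(X^*,Y^*)$ attaining $\mu$. For each $i$, apply Lemma A.5 with $u=\delta$ to the single row $E_i$ and the row vectors $xY^{*\top}$, $x\in\mathcal X_i$. The error for row $i$ is at most $\delta|E_i||x|$. Summing over the rows and using Cauchy–Schwarz, every feasible $X$ satisfies
$$\big|\langle E\Omega_1,XY^{*\top}\Omega_1\rangle-\langle E,XY^{*\top}\rangle\big|\le\delta\|X\|_F\le\delta\sqrt s.$$
The same lemma gives $\|E\Omega_1\|_F\le2$ and $\|Y^{*\top}\Omega_1\|_F\le2\sqrt s$. By the choice of $k$, all of this holds with probability at least $1-\zeta/3$.

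Choose $W\in\mathcal W_s$ within $\delta\sqrt s$ of $Y^{*\top}\Omega_1$. Then $\langle E\Omega_1,XW\rangle$ is within $3\delta\sqrt s$ of $\langle E,XY^{*\top}\rangle$ for every feasible $X$. Hence $\hat X=X(W)$ satisfies
$$\langle E,\hat XY^{*\top}\rangle\ge(\mu-6\delta)\sqrt s.$$
Since $\hat X$ is independent of $\Omega_2$, we may repeat the argument on the columns with $\hat X$ in place of $Y^*$. With a further failure probability of $\zeta/3$, some member of $\mathcal H_s$ has inner product at least $\mu-12\delta$ with $E$.

The sets $\mathcal H_s$ are independent of $\Omega_3$. Apply Lemma A.5 to each of them with $u=\delta\sqrt s$. The exponent $k'\delta^2s/20$ and the bound (5) are both proportional to $s$, so the choice of $k'$ allows a union bound. Except with probability $\zeta/3$, item 1 holds and every candidate's inner product with $E$ is estimated to within $\delta$. This gives item 2 and $\hat c\ge\mu-13\delta$. Item 3 now follows from (4). $\square$

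*Proof of Theorem 4.1.* Let $\delta=\epsilon/(50\kappa)$, $t=\lceil\delta^{-2}\ln(2/\eta)\rceil$ and $\zeta=1/(tN)$. Start from $\hat A=0$ and perform at most $t$ rounds. In each round, apply Proposition 4.2 to $E=A-\hat A$ and $\mathcal G=\mathcal F-\hat A$, using a fresh block of the Gaussian vectors. Products with $E$ are computed from products with $A$, so the queries remain non-adaptive. If $\hat c\le6\delta\hat e$, stop. Otherwise add $\hat cH$ to $\hat A$. Finally, return the member $\hat B$ nearest to $\hat A$.

With probability at least $1-1/N$, every round succeeds. In a round that does not stop we have $\hat c\ge3\delta\|E\|_F$, and hence
$$\|E-\hat cH\|_F^2\le\|E\|_F^2-\hat c\,(\hat c-2\delta\|E\|_F)\le(1-3\delta^2)\|E\|_F^2.$$
If no round stops, then $\|A-\hat A\|_F\le\eta\|A\|_F/2$, and (3) follows from the triangle inequality.

If a round stops, then $\hat c\le12\delta\|E\|_F$. Item 3 gives $|\langle E,B-\hat A\rangle|\le\frac\epsilon2\|E\|_F\|B-\hat A\|_F$ for all $B\in\mathcal F$. Consequently,
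$$1-\frac\epsilon2\le\frac{\|A-B\|_F^2}{\|E\|_F^2+\|B-\hat A\|_F^2}\le1+\frac\epsilon2$$
whenever the denominator is nonzero. Since $\hat B$ minimizes the denominator, $\|A-\hat B\|_F^2$ is within a factor $(1+\epsilon/2)/(1-\epsilon/2)\le(1+\epsilon)^2$ of the optimum. If the denominator vanishes for some $B$, then $\hat B=A$. $\square$

When $A$ and the members of $\mathcal F$ are sign matrices, taking $\eta=\epsilon/N$ gives a purely relative $(1+O(\epsilon))$ guarantee in Hamming distance.

We now specialize the theorem. Suppose that the members of $\mathcal F$ have the form $B_{ij}=f_{ij}(a_i,b_j)$, where the functions $f_{ij}$ are arbitrary but known, and each hidden label $a_i$ or $b_j$ has $w$ bits. Then $\rho(\mathcal F)\le w$. If instead the labels lie in $[-1,1]^r$ and the $f_{ij}$ are $\mathrm{poly}(N)$-Lipschitz, we may round the labels to $w=O(r\log N)$ bits at an additive cost of $1/\mathrm{poly}(N)$. Thus, at constant $\epsilon$, $\tilde O(r)$ products suffice for Gaussian kernel matrices on unknown points in this cube, and for rectified matrices $\max(0,\langle a_i,b_j\rangle)$.

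Structures may also be combined. We have $\rho(\mathcal F+\mathcal F')\le\rho(\mathcal F)+\rho(\mathcal F')$, and allowing unknown permutations of the rows and columns adds at most $\log_2N$ to $\rho$.

Finally, suppose that the entries of the members take at most $q$ values. Then $\log_2|\mathcal F[I,J]|$ is at most both $\log_2|\mathcal F|$ and $|I||J|\log_2q$. Taking the geometric mean gives
$$\rho(\mathcal F)\le\tfrac12\sqrt{\log_2q\,\log_2|\mathcal F|}.$$
So for entries of logarithmic bit length, Theorem 4.1 attains the square-root bound of [6] non-adaptively. The price is the additive term in (3) and logarithmic factors in $N$.

## 5 Hereditary Families and Near Optimality

Many matrix classes are closed under copying lines or under setting lines to zero. The following definition covers both cases.

**Definition 5.1.** *A family $\mathcal F$ is hereditary if the following holds for all nonempty $I$ and $J$. There are $0/1$ matrices $P$ and $Q$, with at most one nonzero entry in each row, such that for every $Z\in\mathcal F[I,J]$ the matrix $PZQ^\top$ belongs to $\mathcal F$ and equals $Z$ on $I\times J$.*

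We first relate our two parameters.

**Lemma 5.2.** *For every finite family $\mathcal F$, some learner has rate $\lceil\rho(\mathcal F)\rceil+\ell$ on all its members. Conversely, if $\mathcal F$ is binary and one learner has rate $K$ on all its members, then $\rho(\mathcal F)\le2K\ell$.*

*Proof.* Given $v$, create one expert for each pair $I,J$ with $|I|+|J|\le v$ and each $Z\in\mathcal F[I,J]$. The expert predicts according to $Z$ on $I\times J$, and arbitrarily elsewhere. There are at most $2^{(\rho(\mathcal F)+\ell)v}$ experts, and one of them never errs. Predict by plurality among the experts that have not yet erred. Each mistake removes at least half of them [16], which proves the first claim.

For the converse, present a submatrix with $v$ lines in lexicographic order. It is determined by the positions of the mistakes, and there are at most $(mn+1)^{Kv}\le2^{2K\ell v}$ possibilities for these. $\square$

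**Theorem 5.3.** *Let $\mathcal F$ be a finite hereditary family with $\rho=\rho(\mathcal F)$. Consider a randomized, adaptive algorithm that uses at most $k$ products and succeeds with probability at least $2/3$ on every input.*

1. *If it recovers every member of $\mathcal F\subseteq\mathbb F_q^{m\times n}$ from products over $\mathbb F_q$, then $k\ge(\rho-1)/\log_2q$.*
2. *Suppose that the members have integer entries in $[-\Lambda,\Lambda]$, where $\Lambda\ge1$. If the algorithm achieves (3) for every real $A$, with $\epsilon=1$ and $\eta=1/(10\Lambda N)$, then $k\ge c(\rho-1)/\log(\Lambda N)$ for an absolute constant $c>0$.*

The proof is in the appendix. Combining it with Theorems 3.1 and 4.1 and Lemma 5.2 gives the characterization.

**Corollary 5.4.** *Let $\mathcal F$ be a hereditary family of binary matrices, and let $K^*$ be the least rate that one learner achieves on all its members. With unrestricted computation, each of the following requires between $\Omega(K^*/\log N)-O(1)$ and $\tilde O(K^*)$ products:*

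- *exact recovery of a member over $\mathbb F_2$;*
- *the guarantee (3) for arbitrary real $A$, with constant $\epsilon$ and $\eta=1/(10N)$.*

*The upper bounds are non-adaptive, and the lower bounds allow adaptivity.*

The family $\{U:\mathrm{mc}(U)\le1/\gamma\}$ is closed under copying lines. Every $r\times r$ sign matrix has margin complexity at most $\sqrt r$, so this family has $\rho\ge\frac12\min(\lfloor\gamma^{-2}\rfloor,m,n)$. Corollary 3.2 is therefore optimal up to polylogarithmic factors when $\gamma^{-2}\le\min(m,n)$.

For matrices of sign-rank at most $r$, Warren's bound on sign patterns [17] gives $\rho=O(r\log N)$. These matrices are thus recovered from $\tilde O(r)$ products with no margin assumption, although not efficiently.

The lower bounds need heredity. Binary $n\times n$ Toeplitz matrices have $\rho=\Omega(\sqrt n)$, yet two products determine them.

## 6 Conclusion

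We have shown that a mistake bound for online matrix completion, valid on all submatrices, can be converted into a non-adaptive recovery scheme with polynomial overhead in time. For large-margin matrices this gives exact recovery in polynomial time from a nearly optimal number of products. We have also shown that Gaussian products support approximation from any finite family, at a cost governed by its entropy density. For hereditary binary families these results determine the query complexity up to polylogarithmic factors.

We have not optimized the logarithmic factors, and those in Theorem 4.1 are large. It would be useful to know which families admit an efficient version of that theorem, and whether low sign-rank admits an efficient version of Corollary 3.2. A characterization for families that are not hereditary also remains open.

## A Appendix

The first lemma spreads the mistakes of a learner evenly over the lines.

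**Lemma A.1.** *A learner of rate $K$ on $U$ can be converted, with polynomial overhead, into an online algorithm that satisfies (1) on $U$.*

*Proof.* For $0\le h<\ell$, keep a copy of the learner with parameter $v_h=\lfloor N/2^h\rfloor$. Every line has a *level*, initially zero. Send each position to copy $h$, where $h$ is the smaller of the levels of its two lines. Charge any mistake to one of these lines whose level is $h$. When a line has received $2K$ charges at its current level, raise its level by one.

We claim that at most $v_h$ lines ever reach level $h$. This holds for $h=0$. If it holds for $h$, then copy $h$ meets at most $v_h$ lines and makes at most $Kv_h$ mistakes. So at most $\lfloor v_h/2\rfloor=v_{h+1}$ lines are raised, which proves the claim.

Since $v_\ell=0$, each line receives at most $2K\ell$ charges in total. Every mistake in $I\times J$ is charged to a line in $I$ or $J$, and (1) follows. $\square$

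An *$s$-sampler* is a nonnegative diagonal matrix with at most $s$ nonzero entries, whose squares lie in $[N]$. It can be described with $O(s\ell)$ bits. The next lemma is a standard sampling estimate.

**Lemma A.2.** *Let $V$ have at most $N$ rows and at most $N$ columns, with $\|V\|\le1$ and $\|V\|_F^2\le r$, where $r\ge1$. Then some $O(r\ell)$-sampler $\Sigma$ satisfies $\|V^\top\Sigma^2V-V^\top V\|\le1/2$.*

*Proof.* Let $\beta=20\ell$. Let $w_i$ be the largest integer in $[N]$ with $w_i\beta|V_i|^2\le1$, or $w_i=1$ if there is none. Then $1/w_i\le2\beta|V_i|^2+1/N$. Independently set $\Sigma_{ii}^2=w_i$ with probability $1/w_i$, and $\Sigma_{ii}=0$ otherwise. With probability at least $1/2$ there are at most $4\beta r+2$ nonzero entries.

The matrices $(\Sigma_{ii}^2-1)V_i^\top V_i$ are independent and centered. They have norm at most $1/\beta$, and their second moments sum to at most $I/\beta$. By the matrix Bernstein inequality [18], their sum has norm greater than $1/2$ with probability at most $2Ne^{-3\beta/28}<1/2$. $\square$

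The following lemma shows that a short global description leaves few possibilities for each row.

**Lemma A.3.** *Let $\rho(\mathcal G)\le\rho$ and $D\in\mathcal G$, and let $S$ be a given set of at most $s$ columns. There is a description of $O(s\ell(\rho+\ell))$ bits that, together with $\mathcal G$ and $S$, determines lists $\mathcal L_1,\dots,\mathcal L_m$ of size at most $\ell2^{4\rho}$ with $D[i,S]\in\mathcal L_i$ for every $i$.*

*Proof.* For a tuple of rows $(i_1,\dots,i_s)$, with repetitions allowed, consider the uniform distribution on the set
$$\{(B[i_1,S],\dots,B[i_s,S]):B\in\mathcal G\}.$$
This set has at most $2^{2\rho s}$ elements. Let $q_t$ be the conditional probability that component $t$ agrees with $D$, given that the earlier components do. Then $\prod_tq_t\ge2^{-2\rho s}$, so $q_t\ge2^{-4\rho}$ for at least half of the indices $t$.

Let $I$ be the set of rows not yet covered. Average over uniform $t$ and uniform tuples in $I^s$. There is a choice of $t$ and $(i_u)_{u\ne t}$ such that $q_t\ge2^{-4\rho}$ for at least half of the choices $i_t\in I$. Record $t$, these $s-1$ rows, and the restriction of $D$ to them and to $S$. This takes $O(s(\rho+\ell))$ bits.

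For each row $i$, put $i_t=i$ and add to $\mathcal L_i$ all values of component $t$ whose conditional probability is at least $2^{-4\rho}$. There are at most $2^{4\rho}$ of them. At least half of $I$ is now covered, so $\ell$ repetitions cover every row. $\square$

We now construct the dictionaries used in Proposition 4.2.

**Lemma A.4.** *Let $\rho(\mathcal G)\le\rho$ and $\bar\rho=\rho+\ell$. There are at most $\ell$ widths, and for each width $s$ a collection of $2^{O(s\ell\bar\rho)}$ dictionaries, with the following properties. Every list has size $2^{O(\bar\rho)}$, contains zero and is closed under negation. Every $D\in\mathcal G$ can be written as*
$$D=\sum_sc_sX^{(s)}Y^{(s)\top},\qquad c_s\ge0,\qquad\sum_sc_s\sqrt s\le\kappa\|D\|_F,$$
*where $\kappa=O(\ell^2)$ and each pair $(X^{(s)},Y^{(s)})$ is feasible for a dictionary of width $s$. In particular, (4) holds for every $E$.*

*Proof.* Fix $D\ne0$ and write $\nu=\|D\|_F$.

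*Approximation from a few lines.* We first show that for every $r\ge1$ there are $O(r\ell^2)$-samplers $\Gamma$ and $\Sigma$ such that
$$D_r:=D\Gamma(\Sigma D\Gamma)^+\Sigma D\quad\text{satisfies}\quad\|D-D_r\|\le3\nu/\sqrt r.\tag{6}$$
Apply Lemma A.2 to $V=D^\top(DD^\top+\nu^2I/r)^{-1/2}$. This gives an $O(r\ell)$-sampler $\Gamma$ with
$$D\Gamma^2D^\top\succeq\tfrac12\big(DD^\top-\nu^2I/r\big).$$
Hence $|D^\top x|\le\nu/\sqrt r$ for every unit vector $x$ orthogonal to the range of $D\Gamma$. Let $Q$ be an orthonormal basis of that range, and let $F=D-QQ^\top D$. Then $\|F\|\le\nu/\sqrt r$ and $\|F\|_F\le\nu$.

Since $Q^\top F=0$, the matrix $V=[\,Q,\ \sqrt rF/\nu\,]$ has $\|V\|\le1$ and $\|V\|_F^2=O(r\ell)$. Lemma A.2 gives an $O(r\ell^2)$-sampler $\Sigma$ with $Q^\top\Sigma^2Q\succeq I/2$ and $\|\Sigma F\|^2\le3\nu^2/(2r)$. As $\Sigma Q$ has full column rank,
$$D_r=Q(\Sigma Q)^+\Sigma D=QQ^\top D+Q(\Sigma Q)^+\Sigma F.$$
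Thus $\|D-D_r\|\le(1+\sqrt3)\nu/\sqrt r$, which proves (6).

For $r=1$ we use zero samplers, so that $D_1=0$. For $r=2^{\ell-1}\ge N$ we use identity samplers, so that $D_r=D$. Both choices satisfy (6). We obtain
$$D=\sum_{r=2,4,\dots,2^{\ell-1}}H_r,\qquad H_r=D_r-D_{r/2},\qquad\|H_r\|\le8\nu/\sqrt r.$$

*Bounded factors.* Fix $r$ with $H_r\ne0$. Let $S$ and $T$ be the sets of columns and rows selected by the four samplers that define $H_r$. Their sizes are at most $s=c_0r\ell^2$, where $c_0$ is an absolute integer constant, and we take this $s$ as the width. Put $C=D[[m],S]$ and $R=D[T,[n]]$. Then $H_r=CMR$, where $M$ is determined by the samplers and $D[T,S]$.

Apply Lemma A.2 to orthonormal bases of the ranges of $C$ and $R^\top$. This gives $O(s\ell)$-samplers $\Sigma'$ and $\Gamma'$ such that $G=C^\top\Sigma'^2C$ and $G'=R\Gamma'^2R^\top$ satisfy
$$\tfrac12C^\top C\preceq G\preceq\tfrac32C^\top C,\qquad\tfrac12RR^\top\preceq G'\preceq\tfrac32RR^\top.$$
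Let $M'=G^{1/2}MG'^{1/2}$. Then $0<\|M'\|\le\frac32\|H_r\|$. Define
$$X=\frac{C(G^+)^{1/2}}{\sqrt2},\qquad Y=\frac{R^\top(G'^+)^{1/2}M'^\top}{\sqrt2\,\|M'\|},$$
padded with zero columns to width $s$. Both matrices have spectral norm at most one. Since $\ker G=\ker C$ and $\ker G'=\ker R^\top$, we have $H_r=c_sXY^\top$ with $c_s=2\|M'\|\le24\nu/\sqrt r$. Each of the at most $\ell$ terms therefore has $c_s\sqrt s=O(\ell\nu)$.

*Counting.* Row $i$ of $X$ is the image of $D[i,S]$ under a linear map that does not depend on $i$. Similarly, row $j$ of $Y$ is the image of $D[T,j]$ under a linear map that does not depend on $j$. Both maps are determined by the six samplers and by the submatrix of $D$ on the $O(s\ell)$ selected lines. This information takes $O(s\ell\bar\rho)$ bits.

Apply Lemma A.3 to the columns $S$ and, after transposing, to the rows $T$. Take the images of the resulting lists under the two maps, and add zero and all negatives. The pair $(X,Y)$ is feasible for this dictionary, which is determined by $O(s\ell\bar\rho)$ bits in total. Our collection consists of all dictionaries that arise as $D$ ranges over $\mathcal G$, together with the all-zero dictionary.

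Finally, the symmetry of the lists gives $|\langle E,XY^\top\rangle|\le\mu\sqrt s$ for every feasible pair, and (4) follows. $\square$

The last lemma is a trace estimate. Its tail is Gaussian for all $u$, including the large values used in Proposition 4.2.

**Lemma A.5.** *Let $E$ be a matrix, let $\mathcal H$ be a finite set of matrices of the same size, and let $u>0$. Let $\Omega$ have $k$ columns of independent $N(0,1/k)$ entries. With probability at least $1-2e^{-k/4}-2|\mathcal H|e^{-ku^2/20}$, we have $\frac12\|E\|_F\le\|E\Omega\|_F\le2\|E\|_F$ and*
$$|\langle E\Omega,H\Omega\rangle-\langle E,H\rangle|\le u\,\|E\|_F\|H\|\quad\text{for all }H\in\mathcal H.$$

*Proof.* We may assume that $\|E\|_F=\|H\|=1$. For a standard Gaussian vector $g$, the variable $|Eg|^2$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\mathbb Ee^{|Eg|^2/4}\le\sqrt2$ and $\mathbb Ee^{-3|Eg|^2/2}\le1/2$. By the Chernoff bound, each of the events $\|E\Omega\|_F^2>4$ and $\|E\Omega\|_F^2<1/4$ has probability at most $e^{-k/4}$.

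For any real square matrix $M$,
$$\mathbb E\exp\big(g^\top Mg-|Mg|^2\big)=\det\big((I-M)^\top(I-M)+M^\top M\big)^{-1/2}.$$
Put $M$ in complex Schur form, with eigenvalues $\lambda_i$. Expand the determinant by Cauchy–Binet, and keep only the minors that take row $i$ from exactly one of $I-M$ and $M$, for each $i$. These minors are triangular, so the determinant is at least $\prod_i(|1-\lambda_i|^2+|\lambda_i|^2)$.

For real $x$ we have $\ln(1-2x+2x^2)\ge-2x-2x^2$. This follows from $e^{-2x}\le1-2x+2x^2$ when $x\ge0$, and from $\ln(1+y)\ge y-y^2/2$ with $y=-2x$ when $x<0$. Taking $x=\mathrm{Re}\,\lambda_i$ and using $\sum_i|\lambda_i|^2\le\|M\|_F^2$, we obtain
$$\mathbb E\exp\big(g^\top Mg-|Mg|^2\big)\le\exp\big(\mathrm{Tr}\,M+\|M\|_F^2\big).$$

Now take $M=tH^\top E$, so that $|Mg|^2\le t^2|Eg|^2$ and $\|M\|_F^2\le t^2$. Write $\Delta=\langle E\Omega,H\Omega\rangle-\langle E,H\rangle$. Multiplying over the $k$ independent columns gives
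$$\mathbb E\exp\big(k\,(t\Delta-t^2\|E\Omega\|_F^2-t^2)\big)\le1.$$
With $t=\pm u/10$, Markov's inequality shows that $|\Delta|>u$ and $\|E\Omega\|_F^2\le4$ hold together with probability at most $2e^{-ku^2/20}$. A union bound completes the proof. $\square$

*Proof of Theorem 5.3.* Choose $I$ and $J$ attaining $\rho$, and let $v=|I|+|J|$. Take $P$ and $Q$ from Definition 5.1, and let $B$ be uniform on $\mathcal F[I,J]$. For any $Z$, a product with $PZQ^\top$ can be simulated by one product with $Z$, whose answer has at most $v$ coordinates.

For item 1, use the input $PBQ^\top$. Once the algorithm's coins are fixed, there are at most $q^{kv}$ transcripts. Hence $q^{kv}\ge\frac23\,2^{\rho v}$, which gives the claim.

For item 2, let $Z=B+\sigma G$ and $A=PZQ^\top$, where $G$ has independent standard Gaussian entries and $\sigma=1/(20N)$. Then $\mathbb E\|\sigma PGQ^\top\|_F^2\le\sigma^2mn\le1/1600$. So this noise has norm at most $1/10$ with probability at least $15/16$. In that case $\|A\|_F\le\Lambda N$, and (3) places the output within $2/5$ of $PBQ^\top$. The algorithm thus identifies $B$ with probability greater than $1/2$. By Fano's inequality, given the coins, the transcript carries at least $\rho v/2-1$ bits of information about $B$.

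We bound the information in one product by the usual conditioning argument [19]. Consider a right query $x$ to $Z$; left queries are symmetric. We may assume that $x$ is a unit vector orthogonal to the earlier right queries. Let $\Pi$ be the projection onto the orthogonal complement of the earlier left queries. The only new part of the answer is $\Pi Bx+\sigma\Pi Gx$.

Given $B$, the coins and the past, the vector $\Pi Gx$ is standard Gaussian on the range of $\Pi$. Indeed, it is orthogonal, as a linear measurement of $G$, to all earlier measurements. The product is therefore one use of a Gaussian channel of dimension at most $v$, with signal norm at most $\Lambda N$. It conveys at most
$$\frac v2\log_2\big(1+(\Lambda N/\sigma)^2\big)=O\big(v\log(\Lambda N)\big)$$
bits. Summing over the $k$ products and using $v\ge2$ proves the claim. $\square$
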